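\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\bA}{\mathbb{A}}
\newcommand{\bB}{\mathbb{B}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\eps}{\varepsilon}

\title{A Short Existence Proof for Discounted Infinite Horizon\\ Mean Field Games in Weak Formulation with Bounded Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

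\begin{document}
\maketitle

\begin{abstract}
Carmona, Tangpi and Zhang proved existence of equilibria for discounted infinite horizon extended mean field games in the weak formulation. They assume that the action set is compact, that the reward and the normalized drift are bounded and continuous in the measure and action variables, that the reward separates the action from the law of the controls, and that the Hamiltonian has a unique maximizer. We give a short proof under the same assumptions. The idea is to compare rewards instead of solutions of backward SDEs: a best response to a nearby population is almost optimal, and an almost optimal control almost maximizes one fixed Hamiltonian. The argument also gives their second existence theorem, for games with convex sets of optimal drifts and no interaction through the controls.
\end{abstract}

\tableofcontents

\section{Introduction}
The theory of mean field games, due to Lasry and Lions \cite{LL} and to Huang, Malham\'e and Caines \cite{HMC}, describes equilibria of a large symmetric population by a fixed point problem for the law of one optimizing player. Its probabilistic side is presented in Carmona and Delarue \cite{CD}. This paper concerns the construction of the fixed point when the horizon is infinite and the data are path dependent.

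\subsection{Generalities on existence in the weak formulation}
In the weak formulation a player controls the law of the state through a Girsanov density, and no continuity in the state variable is needed. Carmona and Lacker \cite{CL} solved such games on a finite horizon. Carmona, Tangpi and Zhang \cite{CTZ} solved the discounted infinite horizon game, allowing the coefficients to depend on the law of the entire trajectory.

Both proofs follow the dependence on the population through a backward stochastic differential equation (BSDE). The population determines a driver, the driver determines a process $Z$, and $Z$ determines the optimal controls. The drivers converge only weakly in time, so \cite{CTZ} extends the stability theorem of Hu and Peng \cite{HP} to the half-line. It obtains compactness from inverse limits of finite horizon spaces, and it builds a locally completed filtration because the controlled measures may be mutually singular. When maximizers are not unique, it also uses two notions of hemicontinuity and the continuity of the stochastic logarithm in the \'Emery topology.

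Recent finite horizon work takes the same route through BSDEs. Horst and Sato \cite{HS} treat unbounded controls by proving a stability theorem for quadratic BSDEs, and Fontana \cite{Fo} adapts the proof of \cite{CL} to Volterra dynamics. We know of no proof of the infinite horizon existence theorems other than the original one.

\subsection{Framework of the paper}
We keep the model and the assumptions of \cite{CTZ}. In particular, the discount rate is any positive number, the action set need not be convex, and continuity in the law of the state is only sequential and setwise. We prove the main existence theorem \cite[Theorem 2.6]{CTZ} and its variant for non extended games \cite[Theorem 2.8]{CTZ}. We also include the uniqueness theorem \cite[Theorem 2.10]{CTZ}, which takes a few more lines. The long time asymptotics and the invariant game studied there are not revisited. No result of \cite{CL} or \cite{CTZ} is used in the proofs.

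\subsection{Summary of the argument}
The proof differs from the original one in three ways.
\begin{itemize}
\item \emph{No stability of BSDEs in the driver is needed.} When populations converge, the rewards converge uniformly over all controls. Best responses to the approximating populations therefore form a maximizing sequence for the limit problem. The loss of a control in that problem is its expected integrated Hamiltonian gap, so the best responses approach the maximizers of the limit Hamiltonian (Proposition \ref{prop:stab}). Only the BSDE of the limit problem appears. This is the main simplification.
\item \emph{One Hilbert space lemma gives compactness and convexity of the laws.} If $D$ is the density process of a drift $\beta$, a convex constraint on $\beta$ is a closed convex constraint on $D\beta$. Lemma \ref{lem:comp} thus handles both the domain of the fixed point map and, in the set-valued case, its values. It replaces the inverse limits and the \'Emery topology.
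\item \emph{All stochastic calculus is done under the reference measure.} Singular measures play no role, and the usual augmented filtration suffices.
\end{itemize}

The ingredients have a long history. The form of the fixed point map, the relaxation of the law of the controls and the projection onto the set of maximizers come from \cite{CL}, and the topology on laws of paths comes from \cite{CTZ}. The gap identity is the classical verification formula of the martingale approach, see Davis \cite{Da} or, for a recent instance, \cite[(2.11)]{Fo}. The principle that almost optimal controls almost maximize a Hamiltonian appears in Elliott and Kohlmann \cite{EK}. Passing optimality to the limit through the rewards is Berge's argument, used for games with relaxed controls by Lacker \cite{La}. Lemma \ref{lem:comp} is a half-line version of results of Bene\v{s} \cite{Be} and of Duncan and Varaiya \cite{DV} on attainable densities. Solving a BSDE by truncating the horizon follows Briand and Hu \cite{BH} and Royer \cite{Ro}. Our contribution is to combine these ideas so that the gap identity yields the continuity required by the fixed point theorem.

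Section \ref{sec:prelim} states the model and the theorems, and Section \ref{sec:proofs} proves them. Appendix \ref{app} states the textbook results that we quote.

\section{Preliminaries and main results}\label{sec:prelim}

\subsection{Notation}
We write $\cP(E)$ for the Borel probability measures on a Polish space $E$. The action set $A$ is a nonempty compact subset of a normed space with norm $\|\cdot\|_A$. The space $\cP(A)$ carries the weak topology and is compact and metrizable.

Let $\cC=C([0,\infty);\R^d)$, and let $B_T$ be the set of bounded measurable $\varphi:\cC\to\R$ that depend only on the path up to time $T$. We give $\cP(\cC)$ the topology $\tau$ generated by the maps $\mu\mapsto\int\varphi\,d\mu$ with $\varphi\in\bigcup_T B_T$. These maps also define a locally convex Hausdorff topology on the finite signed measures on $\cC$.

\subsection{Probabilistic setup}
Let $\Omega=\R^d\times\{w\in\cC:w_0=0\}$, with coordinates $(\xi,W)$. Let $\PP$ be the product of an initial law $\upsilon$ and Wiener measure. We denote by $\F^0$ the filtration generated by $(\xi,W)$, and by $\F=(\mathcal F_t)_{t\ge0}$ its $\PP$-augmentation. Expectations are taken under $\PP$ and ``progressive'' refers to $\F$. For processes, ``a.e.'' refers to $dt\otimes\PP$.

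Given a progressively measurable $\sigma:[0,\infty)\times\cC\to GL_d(\R)$, we assume that
\[
dX_t=\sigma(t,X)\,dW_t,\qquad X_0=\xi,
\]
has a unique strong solution $X$.

Fix $C>0$, and let $\bB$ be the set of progressive $\R^d$-valued processes $\beta$ with $|\beta|\le C$ a.e. For $\beta\in\bB$ consider the positive martingale
\[
D^\beta_t=\exp\Big(\int_0^t\beta_s^\top dW_s-\frac12\int_0^t|\beta_s|^2ds\Big).
\]
Its $p$-th power is an exponential martingale times $\exp\big(\frac{p(p-1)}2\int_0^t|\beta_s|^2ds\big)$. Hence
\begin{equation}\label{eq:mom}
\E\big[(D^\beta_t)^2\big]\le e^{C^2t},\qquad \E\big[(D^\beta_t)^{-1}\big]\le e^{C^2t}.
\end{equation}
The laws of $X|_{[0,T]}$ under $D^\beta_T\,d\PP$ are consistent in $T$. A consistent family of laws on the spaces $C([0,T];\R^d)$ has a unique extension to $\cC$ \cite[Theorem 1.3.5]{SV}. So there is a unique $m^\beta\in\cP(\cC)$ with
\begin{equation}\label{eq:law}
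\int\varphi\,dm^\beta=\E\big[D^\beta_T\varphi(X)\big],\qquad T>0,\ \varphi\in B_T.
\end{equation}

\subsection{The infinite horizon game}
The data are a discount rate $\lambda>0$, a drift $b(t,x,\mu,a)\in\R^d$ and a reward $f(t,x,\mu,q,a)\in\R$. Here $t\ge0$, $x\in\cC$, $\mu\in\cP(\cC)$, $q\in\cP(A)$ and $a\in A$. For each $\mu$, both functions are measurable in the other variables, with the progressive $\sigma$-algebra in $(t,x)$. We abbreviate
\[
\theta_t(\mu,a)=\sigma(t,X)^{-1}b(t,X,\mu,a),\qquad f_t(\mu,q,a)=f(t,X,\mu,q,a).
\]
The next assumption is in force throughout.

\begin{assumption}[Standing assumptions]\label{as:stand}
\leavevmode
\begin{itemize}
\item[(i)] $|\theta_t(\mu,a)|\le C$ and $|f_t(\mu,q,a)|\le M$ for constants $C$ and $M$.
\item[(ii)] The maps $a\mapsto b(t,x,\mu,a)$ and $a\mapsto f(t,x,\mu,q,a)$ are continuous.
\item[(iii)] The reward is the sum of a function of $(t,x,\mu,a)$ and a function of $(t,x,\mu,q)$.
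\end{itemize}
\end{assumption}

Let $\bA$ be the set of progressive $A$-valued processes. For $\mu\in\cP(\cC)$ and $\alpha\in\bA$, we write $D^{\mu,\alpha}$ and $m^{\mu,\alpha}$ for $D^\beta$ and $m^\beta$ with $\beta_t=\theta_t(\mu,\alpha_t)$. The law of the control, and its reward against a Borel flow $q:[0,\infty)\to\cP(A)$, are
\[
q^{\mu,\alpha}_t(\cdot)=\E\big[D^{\mu,\alpha}_t\mathbf 1_{\{\alpha_t\in\,\cdot\,\}}\big],\qquad
J^{\mu,q}(\alpha)=\E\int_0^\infty e^{-\lambda t}D^{\mu,\alpha}_tf_t(\mu,q_t,\alpha_t)\,dt.
\]
The flow $q^{\mu,\alpha}$ is Borel by Fubini's theorem.

\begin{definition}\label{def:sol}
A solution of the mean field game is a triple $(\mu,q,\alpha)$ such that $\alpha$ maximizes $J^{\mu,q}$ over $\bA$, $\mu=m^{\mu,\alpha}$, and $q_t=q^{\mu,\alpha}_t$ for almost every $t$.
\end{definition}

\begin{remark}
This is \cite[Definition 2.1]{CTZ} written with densities. There, controls are progressive for a filtration lying between $\F^0$ and $\F$, and a measure $\PP^{\mu,\alpha}$ is defined to have density $D^{\mu,\alpha}_T$ up to each time $T$. Thus $m^{\mu,\alpha}$, $q^{\mu,\alpha}_t$ and $J^{\mu,q}(\alpha)$ are the law of $X$, the law of $\alpha_t$ and the expected discounted reward under $\PP^{\mu,\alpha}$. Every $\alpha\in\bA$ agrees a.e.\ with an $\F^0$-progressive control. Such a modification changes neither $m^{\mu,\alpha}$ nor $J^{\mu,q}(\alpha)$, and it changes $q^{\mu,\alpha}_t$ only for a null set of times. The two definitions therefore have the same solutions up to null sets.
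\end{remark}

\subsection{Main results}
The maximizers of the Hamiltonian form the nonempty compact set
\[
\cA(t,x,\mu,z)=\operatorname*{arg\,max}_{a\in A}\big\{f(t,x,\mu,q,a)+z^\top\sigma(t,x)^{-1}b(t,x,\mu,a)\big\},\qquad z\in\R^d.
\]
By Assumption \ref{as:stand}(iii), it does not depend on $q$.

\begin{assumption}[Continuity]\label{as:cont}
For each $(t,x)$, the drift is sequentially continuous in $(\mu,a)$ and the reward is sequentially continuous in $(\mu,q,a)$.
\end{assumption}

\begin{assumption}[Extended game]\label{as:single}
Each set $\cA(t,x,\mu,z)$ is a singleton.
\end{assumption}

\begin{theorem}[{\cite[Theorem 2.6]{CTZ}}]\label{thm:E}
If Assumptions \ref{as:stand}, \ref{as:cont} and \ref{as:single} hold, the mean field game has a solution.
\end{theorem}

Without interaction through the controls, several maximizers are allowed.

\begin{assumption}[Non extended game]\label{as:NE}
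The reward does not depend on $q$, and each set $b(t,x,\mu,\cA(t,x,\mu,z))\subset\R^d$ is convex.
\end{assumption}

\begin{theorem}[{\cite[Theorem 2.8]{CTZ}}]\label{thm:NE}
If Assumptions \ref{as:stand}, \ref{as:cont} and \ref{as:NE} hold, the mean field game has a solution.
\end{theorem}

Uniqueness holds under a condition of Lasry--Lions type.

\begin{assumption}[Monotonicity]\label{as:mono}
The drift does not depend on $\mu$. The reward is a sum $f^{(1)}(t,x,\mu)+f^{(2)}(t,\mu,q)+f^{(3)}(t,x,a)$ of bounded functions, measurable in the same sense as $f$, and for all $\mu,\mu'\in\cP(\cC)$,
\[
\int_\cC\int_0^\infty e^{-\lambda t}\big(f^{(1)}(t,x,\mu)-f^{(1)}(t,x,\mu')\big)\,dt\,(\mu-\mu')(dx)\le0.
\]
\end{assumption}

\begin{theorem}[{\cite[Theorem 2.10]{CTZ}}]\label{thm:U}
If Assumptions \ref{as:stand}, \ref{as:single} and \ref{as:mono} hold, any two solutions agree up to null sets.
\end{theorem}

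\section{Proofs of the existence and uniqueness results}\label{sec:proofs}

\subsection{The control problem and the Hamiltonian gap}
As in \cite{CL}, we relax the flow $q$. Let $\cM$ be the set of Borel maps $\nu:[0,\infty)\to\cP(\cP(A))$, identified when they agree for almost every $t$. For $\mu\in\cP(\cC)$ and $\nu\in\cM$, put
\[
r^{\mu,\nu}_t(a)=e^{-\lambda t}\int f_t(\mu,q,a)\,\nu_t(dq),\qquad
J^{\mu,\nu}(\alpha)=\E\int_0^\infty D^{\mu,\alpha}_t\,r^{\mu,\nu}_t(\alpha_t)\,dt.
\]
A flow $q$ corresponds to $\delta_q=(\delta_{q_t})_{t\ge0}\in\cM$, and $J^{\mu,\delta_q}=J^{\mu,q}$. Let $V^{\mu,\nu}=\sup_{\bA}J^{\mu,\nu}$, and let $\bA(\mu,\nu)$ be the set of controls attaining this value. The expected reward earned after time $t$ is bounded in absolute value by
\[
\eps_t=\frac M\lambda e^{-\lambda t}.
\]

\begin{lemma}\label{lem:gap}
Fix $(\mu,\nu)$. Set $h_t(z,a)=r^{\mu,\nu}_t(a)+z^\top\theta_t(\mu,a)$ and $H_t(z)=\max_{a\in A}h_t(z,a)$. There is a progressive process $Z$ such that the gap $g_t(a)=H_t(Z_t)-h_t(Z_t,a)\ge0$ satisfies
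\begin{equation}\label{eq:gap}
V^{\mu,\nu}-J^{\mu,\nu}(\alpha)=\E\int_0^\infty D^{\mu,\alpha}_t\,g_t(\alpha_t)\,dt\qquad\text{for all }\alpha\in\bA.
\end{equation}
The set $\bA(\mu,\nu)$ is nonempty, and it consists of the controls that lie a.e.\ in
\[
\cA^{\mu,\nu}_t:=\{a\in A:g_t(a)=0\}=\cA(t,X,\mu,e^{\lambda t}Z_t).
\]
\end{lemma}

\begin{proof}
The driver $H$ is $C$-Lipschitz in $z$, and $|H_t(z)|\le Me^{-\lambda t}+C|z|$. Let $(Y^n,Z^n)$ solve the BSDE on $[0,n]$ with driver $H$ and terminal value $0$ (Theorem \ref{A:bsde}). The pairs $(\pm\eps_t,0)$ solve the BSDEs with drivers $\pm(Me^{-\lambda t}+C|z|)$ and terminal values $\pm\eps_n$. By comparison, $|Y^n_t|\le\eps_t$.

The pairs $(Y^n\pm\eps_n,Z^n)$ solve the BSDEs with driver $H$ and terminal values $\pm\eps_n$. For $k\ge n$ we have $|Y^k_n|\le\eps_n$, so comparison gives $|Y^k-Y^n|\le\eps_n$ on $[0,n]$. For $T\le n$, the estimate in Theorem \ref{A:bsde} then gives $\E\int_0^T|Z^k_t-Z^n_t|^2dt\le c_T\eps_n^2$. Thus $(Y^n,Z^n)$ converges on every $[0,T]$, and the limit satisfies
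\[
dY_t=-H_t(Z_t)\,dt+Z_t^\top dW_t,\qquad |Y_t|\le\eps_t,\qquad \E\int_0^T|Z_t|^2dt<\infty.
\]

Let $\alpha\in\bA$, $\beta_t=\theta_t(\mu,\alpha_t)$ and $D=D^\beta$. Since $H_t(Z_t)-Z_t^\top\beta_t=r^{\mu,\nu}_t(\alpha_t)+g_t(\alpha_t)$, the product rule gives
\[
d(D_tY_t)=-D_t\big(r^{\mu,\nu}_t(\alpha_t)+g_t(\alpha_t)\big)\,dt+D_t(Z_t+Y_t\beta_t)^\top dW_t.
\]
By \eqref{eq:mom} and Doob's inequality, $\sup_{t\le T}D_t\in L^2$. The stochastic integral is therefore a martingale, by the Cauchy--Schwarz and Burkholder--Davis--Gundy inequalities. Integrate over $[0,T]$, take expectations and let $T\to\infty$. As $|\E[D_TY_T]|\le\eps_T$ and $g\ge0$, we obtain
\[
\E[Y_0]=J^{\mu,\nu}(\alpha)+\E\int_0^\infty D_t\,g_t(\alpha_t)\,dt.
\]
By Theorem \ref{A:sel}, the set-valued map $\cA^{\mu,\nu}$ is progressively measurable and has a progressive selector. For that control the last term vanishes, so $\E[Y_0]=V^{\mu,\nu}$. This proves \eqref{eq:gap} and, because $D>0$, the description of $\bA(\mu,\nu)$.

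Finally, by Assumption \ref{as:stand}(iii), $e^{\lambda t}h_t(z,a)$ differs from the expression maximized in $\cA(t,X,\mu,e^{\lambda t}z)$ by a term that does not depend on $a$. So the two have the same maximizers.
\end{proof}

\subsection{Compactness of the laws}
We give $\cM$ the topology of Young measures, in which it is convex, compact and metrizable (Theorem \ref{A:young} with $S=\cP(A)$). For the laws of the state we use the next lemma.

\begin{lemma}\label{lem:comp}
For each $(t,\omega)$, let $\Gamma_t(\omega)$ be a nonempty closed convex subset of $\{u\in\R^d:|u|\le C\}$. Then
\[
\cQ(\Gamma)=\{m^\beta:\beta\in\bB,\ \beta_t\in\Gamma_t\text{ a.e.}\}
\]
is convex, and it is compact and metrizable for $\tau$.
\end{lemma}

\begin{proof}
Let $\mathbb H$ be the Hilbert space of progressive $\R^d$-valued processes $U$ with
\[
\|U\|^2=\E\int_0^\infty e^{-(C^2+1)t}|U_t|^2dt<\infty.
\]
Put $L^U_t=1+\int_0^tU_s^\top dW_s$. By It\^o's isometry, the affine maps $U\mapsto L^U_T\in L^2(\Omega)$ and $U\mapsto L^U\in L^2([0,T]\times\Omega)$ are continuous. Define
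\[
K=\{U\in\mathbb H: L^U_t\ge0\text{ and }U_t\in L^U_t\,\Gamma_t\text{ a.e.}\}.
\]
Each cone $\{(l,u):l\ge0,\ u\in l\,\Gamma_t(\omega)\}$ is convex and closed. Hence $K$ is convex, and passing to a.e.\ convergent subsequences shows that it is norm closed.

We claim that $K=\{D^\beta\beta:\beta\in\bB,\ \beta_t\in\Gamma_t\text{ a.e.}\}$. If $U=D^\beta\beta$ for such a $\beta$, then $\|U\|\le C$ by \eqref{eq:mom} and $L^U=D^\beta$, so $U\in K$. Conversely, let $U\in K$. Set $\beta=U/L^U$ where $L^U>0$, and $\beta=0$ elsewhere. Then $\beta\in\bB$ and $U=L^U\beta$ a.e., so $dL^U_t=L^U_t\beta_t^\top dW_t$. This forces $L^U=D^\beta>0$, and hence $\beta_t\in\Gamma_t$ a.e. The claim follows.

In particular $K$ is bounded, and being closed and convex, it is weakly compact. Consider the surjection $D^\beta\beta\mapsto m^\beta$ from $K$ to $\cQ(\Gamma)$. For $U=D^\beta\beta$ and $\varphi\in B_T$, formula \eqref{eq:law} reads $\int\varphi\,dm^\beta=\E[L^U_T\varphi(X)]$, which is a continuous affine functional of $U$. So the surjection is affine, and it is continuous from the weak topology to $\tau$. Its image is therefore convex and compact.

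The indicators of cylinder sets with rational times and rational boxes are countably many, and their integrals separate the points of $\cP(\cC)$. They embed the compact space $\cQ(\Gamma)$ in $[0,1]^{\mathbb N}$, which proves metrizability.
\end{proof}

Taking for $\Gamma$ the whole ball, we get a nonempty convex compact metrizable set $\cQ=\{m^\beta:\beta\in\bB\}$. It contains every $m^{\mu,\alpha}$.

\subsection{Continuity of the best response}

\begin{lemma}\label{lem:dens}
If $\beta^n,\bar\beta^n\in\bB$ and $\beta^n-\bar\beta^n\to0$ a.e., then $\E|D^{\beta^n}_T-D^{\bar\beta^n}_T|\to0$ for every $T$.
\end{lemma}

\begin{proof}
By It\^o's isometry and dominated convergence, $\log D^{\beta^n}_T-\log D^{\bar\beta^n}_T\to0$ in $L^2$. For $u,v>0$ we have $|u-v|\le(u+v)|\log u-\log v|$. The Cauchy--Schwarz inequality and \eqref{eq:mom} finish the proof.
\end{proof}

The next proposition is the central step of both existence proofs.

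\begin{proposition}\label{prop:stab}
Let Assumption \ref{as:cont} hold. Suppose that $(\mu^n,\nu^n)\to(\mu,\nu)$ in $\cQ\times\cM$ and that $\alpha^n\in\bA(\mu^n,\nu^n)$. Then there are $\bar\alpha^n\in\bA(\mu,\nu)$ such that, along a subsequence,
\[
\|\alpha^n_t-\bar\alpha^n_t\|_A\to0\ \text{ a.e.},\qquad
\E\big|D^{\mu^n,\alpha^n}_T-D^{\mu,\bar\alpha^n}_T\big|\to0\ \text{ for every }T.
\]
\end{proposition}

\begin{proof}
Write $J^n,r^n$ for the objects attached to $(\mu^n,\nu^n)$, and $J,r,V,g$ for those attached to $(\mu,\nu)$. For every $(t,\omega)$,
\[
\rho^n_t:=\max_{(q,a)\in\cP(A)\times A}\Big(|\theta_t(\mu^n,a)-\theta_t(\mu,a)|+|f_t(\mu^n,q,a)-f_t(\mu,q,a)|\Big)\longrightarrow0.
\]
Indeed, any subsequence of maximizers $(q^n,a^n)$ has a convergent subsequence, and Assumption \ref{as:cont} applies along it. Note also that $\rho^n\le2(C+M)$.

\medskip\noindent\emph{Step 1: $J^n(\gamma^n)-J(\gamma^n)\to0$ for every sequence $(\gamma^n)$ in $\bA$.}
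Fix $T>0$ and $a_0\in A$, and put
\[
\Delta_n=\int_0^T\big(r^n_t(\gamma^n_t)-r_t(\gamma^n_t)\big)\,dt.
\]
By Assumption \ref{as:stand}(iii), the integral $\int f_t(\mu,q,a)\,(\nu^n_t-\nu_t)(dq)$ does not depend on $a$. Therefore
\[
|\Delta_n|\le\int_0^T\rho^n_t\,dt+\Big|\int_0^T\!\!\int e^{-\lambda t}f_t(\mu,q,a_0)\,(\nu^n_t-\nu_t)(dq)\,dt\Big|.
\]
For each $\omega$, the first term tends to zero by dominated convergence, and the second by the definition of convergence in $\cM$. As $|\Delta_n|\le2M/\lambda$, we get $\Delta_n\to0$ in $L^2$.

Now cut both rewards at time $T$. Since the densities are martingales, $D_t$ may be replaced by $D_T$ in the integrals over $[0,T]$. With \eqref{eq:mom}, this gives
\[
|J^n(\gamma^n)-J(\gamma^n)|\le2\eps_T+\frac M\lambda\,\E\big|D^{\mu^n,\gamma^n}_T-D^{\mu,\gamma^n}_T\big|+e^{C^2T/2}\,\E[\Delta_n^2]^{1/2}.
\]
The two drifts differ by at most $\rho^n$, so the middle term tends to zero by Lemma \ref{lem:dens}. Let $n\to\infty$ and then $T\to\infty$.

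\medskip\noindent\emph{Step 2: the gap of $\alpha^n$ tends to zero.}
Choose $\hat\alpha\in\bA(\mu,\nu)$. Using Step 1 twice, and the optimality of $\alpha^n$ for $J^n$,
\[
J(\alpha^n)=J^n(\alpha^n)+o(1)\ge J^n(\hat\alpha)+o(1)=V+o(1).
\]
By the Cauchy--Schwarz inequality, \eqref{eq:mom} and \eqref{eq:gap}, for every $T$,
\begin{align*}
\Big(\E\int_0^T\sqrt{g_t(\alpha^n_t)}\,dt\Big)^2
&\le\E\int_0^T(D^{\mu,\alpha^n}_t)^{-1}dt\ \cdot\ \E\int_0^TD^{\mu,\alpha^n}_tg_t(\alpha^n_t)\,dt\\
&\le Te^{C^2T}\big(V-J(\alpha^n)\big)\longrightarrow0.
\end{align*}
We pass to a diagonal subsequence along which $g_t(\alpha^n_t)\to0$ a.e.\ on $[0,\infty)\times\Omega$.

\medskip\noindent\emph{Step 3: projection onto the maximizers.}
By Theorem \ref{A:sel}, there is $\bar\alpha^n\in\bA$ such that $\bar\alpha^n_t$ is a point of $\cA^{\mu,\nu}_t$ nearest to $\alpha^n_t$. Lemma \ref{lem:gap} gives $\bar\alpha^n\in\bA(\mu,\nu)$. The function $g_t$ is continuous on the compact set $A$, and its zero set is $\cA^{\mu,\nu}_t$. So $g_t(\alpha^n_t)\to0$ implies $\|\alpha^n_t-\bar\alpha^n_t\|_A\to0$. Since $\theta_t(\mu,\cdot)$ is uniformly continuous on $A$ for each $(t,\omega)$,
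\[
|\theta_t(\mu^n,\alpha^n_t)-\theta_t(\mu,\bar\alpha^n_t)|\le\rho^n_t+|\theta_t(\mu,\alpha^n_t)-\theta_t(\mu,\bar\alpha^n_t)|\longrightarrow0\quad\text{a.e.}
\]
Lemma \ref{lem:dens} now gives the convergence of the densities.
\end{proof}

\subsection{Single-valued case: the extended game}

\begin{proof}[Proof of Theorem \ref{thm:E}]
By Lemma \ref{lem:gap} and Assumption \ref{as:single}, each $(\mu,\nu)$ has an optimal control $\alpha$, unique up to a null set. Define
\[
\Phi:\cQ\times\cM\to\cQ\times\cM,\qquad \Phi(\mu,\nu)=\big(m^{\mu,\alpha},\delta_{q^{\mu,\alpha}}\big).
\]
Let $(\mu^n,\nu^n)\to(\mu,\nu)$, with optimal controls $\alpha^n$ and $\alpha$. In Proposition \ref{prop:stab} we must have $\bar\alpha^n=\alpha$ a.e. So, along a subsequence, $\alpha^n\to\alpha$ a.e., and $D^{\mu^n,\alpha^n}_t\to D^{\mu,\alpha}_t$ in $L^1$ for every $t$. By \eqref{eq:law}, $m^{\mu^n,\alpha^n}\to m^{\mu,\alpha}$.

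For almost every $t$ we have $\alpha^n_t\to\alpha_t$ almost surely. For such $t$,
\[
\E\big[D^{\mu^n,\alpha^n}_t\psi(\alpha^n_t)\big]\to\E\big[D^{\mu,\alpha}_t\psi(\alpha_t)\big]\qquad\text{for all continuous }\psi:A\to\R.
\]
That is, $q^{\mu^n,\alpha^n}_t\to q^{\mu,\alpha}_t$ in $\cP(A)$. By dominated convergence, $\delta_{q^{\mu^n,\alpha^n}}\to\delta_{q^{\mu,\alpha}}$ in $\cM$.

This argument applies to every subsequence, and $\cQ\times\cM$ is metrizable, so $\Phi$ is continuous. By Theorem \ref{A:fix} it has a fixed point $(\mu,\nu)$. Let $\alpha$ be the corresponding optimal control and $q=q^{\mu,\alpha}$. Then $\mu=m^{\mu,\alpha}$ and $\nu=\delta_q$, so $\alpha$ maximizes $J^{\mu,\nu}=J^{\mu,q}$. Hence $(\mu,q,\alpha)$ is a solution.
\end{proof}

\subsection{Set-valued case: the non extended game}

\begin{proof}[Proof of Theorem \ref{thm:NE}]
Nothing depends on $\nu$, so we drop it from the notation. For $\mu\in\cQ$, put
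\[
\Psi(\mu)=\{m^{\mu,\alpha}:\alpha\in\bA(\mu)\}\subset\cQ,\qquad \Gamma^\mu_t=\theta_t(\mu,\cA^\mu_t).
\]
The set $\Gamma^\mu_t$ is compact. It is convex, being a linear image of one of the sets in Assumption \ref{as:NE}.

Lemma \ref{lem:gap} gives $\emptyset\ne\Psi(\mu)\subset\cQ(\Gamma^\mu)$. Conversely, let $\beta\in\bB$ lie a.e.\ in $\Gamma^\mu$. By Theorem \ref{A:sel}, there is $\alpha\in\bA$ such that $\alpha_t$ minimizes $|\theta_t(\mu,a)-\beta_t|$ over $a\in\cA^\mu_t$. Then $\alpha\in\bA(\mu)$ and $m^{\mu,\alpha}=m^\beta$. Thus $\Psi(\mu)=\cQ(\Gamma^\mu)$, which is convex and compact by Lemma \ref{lem:comp}.

Suppose that $\mu^n\to\mu$ and $m^{\mu^n,\alpha^n}\to m$ in $\cQ$, with $\alpha^n\in\bA(\mu^n)$. By Proposition \ref{prop:stab} and \eqref{eq:law}, there are $\bar\alpha^n\in\bA(\mu)$ with $m^{\mu,\bar\alpha^n}\to m$ along a subsequence. Since $\Psi(\mu)$ is closed, $m\in\Psi(\mu)$. So $\Psi$ has a closed graph, and Theorem \ref{A:fix} gives $\mu\in\cQ$ and $\alpha\in\bA(\mu)$ with $\mu=m^{\mu,\alpha}$. The triple $(\mu,q^{\mu,\alpha},\alpha)$ is a solution.
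\end{proof}

\subsection{Proof of uniqueness}
We use the classical comparison of two equilibria, see \cite{LL,CD}.

\begin{proof}[Proof of Theorem \ref{thm:U}]
Let $(\mu^i,q^i,\alpha^i)$, $i=1,2$, be solutions. Put $J^i=J^{\mu^i,q^i}$ and
\[
G(x)=\int_0^\infty e^{-\lambda t}\big(f^{(1)}(t,x,\mu^1)-f^{(1)}(t,x,\mu^2)\big)\,dt.
\]
The drift does not depend on $\mu$, so the control $\alpha^j$ has the same density, and produces the law $\mu^j$, against either population. Hence $J^1(\alpha^j)-J^2(\alpha^j)=\int G\,d\mu^j+c$, where $c$ comes from $f^{(2)}$ and does not depend on $j$. It follows that
\[
\big[J^1(\alpha^1)-J^1(\alpha^2)\big]+\big[J^2(\alpha^2)-J^2(\alpha^1)\big]=\int G\,d(\mu^1-\mu^2)\le0.
\]
Both brackets are nonnegative, so $\alpha^2$ also maximizes $J^1$. By Lemma \ref{lem:gap} and Assumption \ref{as:single}, $\alpha^1=\alpha^2$ a.e. Then $\mu^1=\mu^2$, and $q^1_t=q^2_t$ for almost every $t$.
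\end{proof}

\appendix
\section{Standard results used in the proofs}\label{app}

The first result is the basic finite horizon theory of Lipschitz BSDEs. It holds for $\F$ because every $\F$-martingale is its initial value plus a stochastic integral against $W$.

\begin{theorem}[{\cite{PP}, \cite[Section 2]{EPQ}}]\label{A:bsde}
Let $T<\infty$, and let $\eta$ be bounded and $\mathcal F_T$-measurable. Let $F_t(z)$ be real valued, progressive and $C$-Lipschitz in $z$, with $F_t(0)$ bounded. Then
\[
Y_t=\eta+\int_t^TF_s(Z_s)\,ds-\int_t^TZ_s^\top dW_s,\qquad t\le T,
\]
has a unique progressive solution with $Y$ continuous and $\E[\sup_{t\le T}Y_t^2+\int_0^T|Z_t|^2dt]<\infty$. Let $(Y',Z')$ be the solution for other such data $(F',\eta')$. If $F\le F'$ and $\eta\le\eta'$, then $Y\le Y'$. If $F=F'$, then $\E\int_0^T|Z_t-Z'_t|^2dt\le c_T\,\E|\eta-\eta'|^2$, where $c_T$ depends only on $C$ and $T$.
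\end{theorem}

We call a set-valued map $\Lambda$ from a measurable space $E$ to $A$ measurable if $\{s:\Lambda(s)\cap O\ne\emptyset\}$ is measurable for each open $O\subset A$. In this paper, $E$ is $[0,\infty)\times\Omega$ with the progressive $\sigma$-algebra.

\begin{theorem}[{Measurable maximum theorem, \cite[Theorem 18.19]{AB}}]\label{A:sel}
Let $\Lambda$ be measurable with nonempty compact values. Let $u:E\times A\to\R$ be measurable in the first variable and continuous in the second. Then $s\mapsto\max_{a\in\Lambda(s)}u(s,a)$ is measurable. The maximizers form a measurable set-valued map with nonempty compact values, and this map has a measurable selector.
\end{theorem}

\begin{theorem}[{Young measures, \cite[Sections IV.1--IV.2]{Wa}}]\label{A:young}
Let $S$ be a compact metric space. Consider the Borel maps $\nu:[0,\infty)\to\cP(S)$, modulo equality almost everywhere, with the topology generated by the functionals
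\[
\nu\mapsto\int_0^\infty\!\!\int_S\psi(t,s)\,\nu_t(ds)\,dt,
\]
where $\psi$ is measurable in $t$, continuous in $s$, and $\int_0^\infty\max_s|\psi(t,s)|\,dt<\infty$. They form a convex, weak-$*$ compact and metrizable subset of the dual of $L^1([0,\infty);C(S))$.
\end{theorem}

This theorem is usually stated for a bounded time interval. The change of variable $t\mapsto e^{-t}$ reduces the half-line to that case.

\begin{theorem}[{Kakutani--Fan--Glicksberg, \cite[Corollary 17.55]{AB}}]\label{A:fix}
Let $K$ be a nonempty compact convex subset of a locally convex Hausdorff space. Every set-valued map from $K$ to $K$ with closed graph and nonempty convex values has a fixed point. In particular, every continuous map from $K$ to $K$ has one.
\end{theorem}

\end{document}
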